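# Tight Bounds on the Time to Certify an Allocation of Nearly Identical Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long $N$ players sharing $K$ channels must sample before they can terminate with an allocation whose total mean reward is within $\epsilon$ of the optimum, with error probability at most $\delta$ on every instance. Let $N\le K/2$, let $\epsilon$ and $\delta$ be below an absolute constant, and let $\epsilon\le(\ln K)^{-3/2}$. Take any Bernoulli instance with means in $[1/4,3/4]$ whose squared deviations from their average sum to at most a small multiple of $\epsilon^2/N$. We prove that the optimal termination time on this instance is**

$$\Theta\left(\frac{K\ln(1/\delta)}{\epsilon^2}+\frac{N^2}{\epsilon^2}\ln\left(1+\frac{K\sqrt{\ln(1/\delta)}}{N^{3/2}}\right)\right).$$

**The upper bound is attained by a distributed algorithm that does not know $N$, and the lower bound holds even for a central controller. For fixed $\delta$, the rate has transitions near $N=K^{1/2}$ and $N=K^{2/3}$. It improves on a perfect parallelization of the known subset selection bounds by a factor between $\sqrt N$ and $N$. We extend the result, up to a logarithmic factor and an additive coordination cost, to instances with one tight cluster around the $N$-th best channel. An example shows that a condition on the spread of the means is needed.**

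***Index Terms*—Multi-player bandits, Pure exploration, Lower bounds, Sparse signal detection**

## I. Introduction

Suppose that $N$ users share $K$ channels of unknown quality. A user who is alone on a channel sees a sample of its gain, while users who meet on a channel see only a collision. The users would like to finish learning and settle on distinct channels whose total expected gain is within $\epsilon$ of the best possible. They are not told how far apart the expected gains are, so they must decide from the data when it is safe to stop.

Verma, Hanawal and Vaze [1] gave an algorithm for this task, named DLC, in which a Leader explores and then assigns the channels. Their bound on its termination time is a sum over the channels. A channel far from the boundary between the best $N$ and the rest contributes about its inverse squared gap. A channel close to the boundary contributes a term governed by $\epsilon$. We determine how far this second contribution can be reduced when the channels near the boundary are nearly identical and all the users may explore.

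If all channels are identical, every allocation is optimal. The users still cannot stop until they have ruled out that some $N$ channels are each better by about $\epsilon/N$. They need not measure every channel to that precision, since it is enough to detect whether such channels exist. Collisions limit how fast this can be done, because each channel yields at most one sample per round however many users there are.

Our results concern policies that terminate, with $\epsilon$ and $\delta$ below an absolute constant. They are as follows:

- We give a distributed algorithm, DLC with Tie Testing (DLC-TT), which is correct on all instances. We bound its termination time on *clustered* instances, where the channels within $\epsilon$ of the boundary have a small sum of squared deviations (Theorem 1).
- We prove a lower bound on every clustered Bernoulli instance with means in $[1/4,3/4]$, for any number of explorers (Theorem 2). The cost of the cluster is the same in both bounds up to an absolute constant.
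- When all channels lie in the cluster, $N\le K/2$ and $\epsilon\le(\ln K)^{-3/2}$, these bounds give the rate in the abstract (Corollary 1). For fixed $\delta$ and $N\ge K^{2/3}$, having $N$ explorers instead of one then saves only a factor $\Theta(\sqrt N)$.
- For $N=K/2$ and large $K$, we construct a family of instances on which every allocation is $\epsilon$-optimal. In the worst case over this family, at fixed $\delta$, $N$ explorers save at most a polylogarithmic factor over one (Theorem 3).

### A. Related Work: Subset Selection and Sparse Detection

Musical Chairs [2] handles an unknown number of players, and SIC-MMAB [3] uses deliberate collisions to exchange statistics. DLC [1] combines such signaling with the tolerance on the total reward from [4]. We reuse its initialization, its Leader and its way of sending bits.

For a single sampler, our criterion is the aggregate regret of Zhou, Chen and Li [5], with average tolerance $\epsilon/N$. For $N\le K/2$, they show that $\Theta(KN(N+\ln(1/\delta))/\epsilon^2)$ samples are needed in the worst case. The best instance-dependent bound that we know of is due to Chen, Chen, Zhang and Zhou [6], and its hardness parameter is $KN^2/\epsilon^2$ when all means are equal. Even a perfect $N$-fold parallelization of these bounds gives order $KN/\epsilon^2$ rounds. Batches with a cap on repeated pulls are studied in [7]. The limit $\delta\to0$ with several correct answers is characterized for a single sampler in [8], but the second term of our rate is negligible in that limit. The difference between finding and verifying good arms is emphasized in [9].

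Both terms of our rate have antecedents in testing. The first is the rate of adaptive sparse detection under a total budget, whose lower bound is due to Castro [10]. The second is the non-adaptive detection rate [11]–[13] on $N$ coordinates. The new step is to prove that, under the collision constraint, no adaptive design beats their sum and one design attains it. Our test borrows sequential thinning from [14], [15] and subsampling from [10]. Related tests for equal means and for mixtures of coins appear in [16], [17]. Our final example uses the moment matching method of [18], [19].

Organization of the paper: Section II defines the problem. Section III presents and analyzes the algorithm, and Section IV proves the lower bound. Section V gives the example and Section VI concludes. The lemmas are proved in Section VII.

## II. Problem Setup

There are $K$ arms and $N<K$ players. Arm $a$ gives independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_a$. In each round a player plays one arm or, as in DLC, stays idle. She observes a reward if she is alone on her arm, and a collision otherwise. Players are synchronized, share the arm indices and know $K$, but they do not know $N$.

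For the analysis we order the means as $\mu_1\ge\dots\ge\mu_K$. A set $S$ of $N$ arms is *$\epsilon$-optimal* if $\sum_{a\le N}\mu_a-\sum_{a\in S}\mu_a\le\epsilon$. Throughout, $\epsilon,\delta\in(0,10^{-5}]$ and $L=\ln(1/\delta)$. The letters $c,C$ and the $O(\cdot)$ notation denote absolute constants, which we have not optimized.

**Definition 1.** *The termination time $\tau$ of a policy is the round by which every player has irrevocably committed to an arm. A policy is $(\epsilon,\delta)$-correct if, on every instance, with probability at least $1-\delta$ it terminates on $N$ distinct arms that form an $\epsilon$-optimal set. It has width $w$ if it uses at most $w$ reward samples per round.*

Every policy has width $N$, and DLC has width $1$. The termination time is the quantity bounded in [1, Theorem 1 and Eq. (7)]. Our lower bounds do not apply to policies that never commit.

Let $\Delta_a=\mu_a-\mu_{N+1}$ for $a\le N$, let $\Delta_a=\mu_N-\mu_a$ for $a>N$, and let $\Delta=\mu_N-\mu_{N+1}$. Define

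$$U=\{a:\Delta_a\le\epsilon\},\qquad n=|U|,\qquad m=\min\{|U\cap[N]|,\ |U\setminus[N]|\}.$$

If $U$ is nonempty, it contains arms $N$ and $N+1$, so $1\le m\le n/2$. We write $\bar\mu_V$ for the average mean over a set $V$ of arms.

**Definition 2.** *An instance is clustered if $U$ is empty or*

$$\sum_{a\in U}(\mu_a-\bar\mu_U)^2\le\kappa\epsilon^2/m, \tag{1}$$

*where $\kappa\in(0,1/400]$ is an absolute constant fixed in Lemma 4. A clustered instance is flat if $U=[K]$.*

For example, an instance is clustered if any two of its means are either equal or more than $\epsilon$ apart. Flat instances include all those close enough to an instance with equal means, so their means may be distinct.

For $1\le w\le n$, the cost of the cluster is

$$\Phi_w(n,m)=\frac{nmL}{w\epsilon^2}+\frac{m^2}{\epsilon^2}\ln\left(1+\frac nm\sqrt{\frac Lw}\right). \tag{2}$$

We set $\Phi_w=\Phi_n$ for $w>n$, and $\Phi_w=0$ if $U$ is empty. The costs of separating the other arms and of coordinating are

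$$\Psi_w=\frac1w\sum_{a\in[K]}\frac1{\max\{\Delta_a,\epsilon\}^2}+\frac1{\max\{\Delta,\epsilon\}^2},\qquad R=K\left(L+\ln^3(K/\epsilon)\right).$$

## III. An Algorithm That Tests for Ties

In this section we describe DLC-TT. It runs a standard elimination procedure together with a test that can certify that the choice among the remaining arms does not matter.

### A. DLC-TT *Algorithm*

The algorithm has four components: 1) Initialization, 2) Parallel Sampling, 3) Elimination and 4) Tie Testing.

> **DLC-TT: DLC with Tie Testing**
>
> Input: $K,\epsilon,\delta$. Set $\delta'=\delta/10$.
> 1. Run Initialization. The Leader fixes a width $w\le N$, by default $w=N$.
> 2. Run three threads, each in every third round and each with its own samples. Thread 1 runs Elimination. Thread 2 runs *TieTest* on all arms. Thread 3 runs *TieTest* on the arms that are undecided after stage $r_\epsilon=\lceil\log_2(5/\epsilon)\rceil$ of Thread 1.
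> 3. When a thread first returns an allocation, the Leader sends each player her arm and a common round in which to commit.

*1) Initialization:* We run the Orthogonalization and Player Indexing phases of DLC. By [1, Lemmas 1 and 2], they last $O(K\ln(K/\delta'))$ rounds, and with probability at least $1-\delta'$ all players learn $N$ and obtain distinct ranks $0,\dots,N-1$. The player of rank $0$ is the Leader.

*2) Parallel Sampling:* Each thread is a sequence of *stages*. In a stage, the Leader requests a number of fresh samples of each arm, and $w$ players collect and report them. A reward $X$ is first replaced by a Bernoulli$(X)$ bit, which preserves its mean. Lemma 1 gives the schedule.

*3) Elimination:* This is an accept-reject procedure as in [6]. Let $V$ be the set of undecided arms and $N'$ the number of places left to fill, initially $[K]$ and $N$. In stage $r\ge1$, set $\gamma=2^{-r}$ and estimate each arm of $V$ from $\lceil\ln(4Kr^2/\delta')/(2\gamma^2)\rceil$ samples.

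Accept the arms whose estimates exceed the $(N'+1)$-th largest by more than $3\gamma$. Reject those whose estimates fall below the $N'$-th largest by more than $3\gamma$. Then update $V$ and $N'$. If $10\gamma\min\{N',|V|-N'\}\le\epsilon$, return the accepted arms together with any $N'$ arms of $V$.

*4) Tie Testing:* The test receives a set $V$ from which $N'$ arms must be chosen. Within the test, $n=|V|$, $m=\min\{N',n-N'\}$, and $w$ stands for $\min\{w,n\}$.

We treat each $a\in V$ as a coin. To *toss* it, take a sample $X$ of $a$ and a separate sample $X'$ of a uniformly random arm of $V$. Output $+1$ with probability $(1+X-X')/2$, and $-1$ otherwise. Tosses are independent, and coin $a$ has mean $\nu_a=\mu_a-\bar\mu_V$.

> **Sub-routine: *TieTest***
>
> For $j=0,\dots,\lfloor\log_2m\rfloor$, run *Detect*$(k_j,v_j,\ell_j)$ with
> $$k_j=2^j,\qquad r_j=\frac{k_j}m,\qquad v_j=\frac{\epsilon}{16\,m\,r_j^{3/4}},\qquad \ell_j=\ln\frac2{\delta'r_j}.$$
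> If no call raises an alarm, the test *passes*. The thread then returns any $N'$ arms of $V$ together with the arms accepted before the test began.

*Detect* looks for $k$ coins with $|\nu_a|\ge v$. If a random set of $w$ coins would contain many of them, it pools weak evidence from such a set. Otherwise it starts from a larger set and thins it. The numbers $C_1,\dots,C_4$ are sufficiently large absolute constants.

> **Sub-routine: *Detect*$(k,v,\ell)$**
>
> Set $\rho=k/n$ and $x=\sqrt\ell/(\rho\sqrt w)$.
>
> *Wide case* ($\rho w\ge C_1\ell$):
> 1. If $x\le1/C_2$, let $s$ be the least odd integer with $s\ge C_2x/v^2$, and let $\theta=0$. Otherwise let $s=\lceil C_2(1+\ln(1+x))/v^2\rceil$ and $\theta=sv/2$.
> 2. Let $f(Y)=\mathrm{sign}(Y)\mathbf 1\{|Y|\ge\theta\}$. Let $\phi(\nu)=\mathbb Ef(Y)$, where $Y$ is the sum of $s$ tosses with mean $\nu$.
> 3. Select each coin independently with probability $q=w/n$. Toss each selected coin in two blocks of length $s$, with sums $Y_a$ and $Y_a'$.
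> 4. Raise an alarm if $Z:=\sum_{a\text{ selected}}f(Y_a)f(Y_a')\ge\phi(v)^2\rho w/2$.
>
> *Narrow case* ($\rho w<C_1\ell$):
> 1. Set $q=\min\{1,C_3\ell/k\}$, $b=\max\{1,\ell/k\}$ and $s_i=2^i\lceil C_4b/v^2\rceil$. Let $J\ge0$ be the least integer with $2^Jb\ge\ln(1/\rho)$.
> 2. Select each coin independently with probability $q$.
> 3. For $i=0,\dots,J$, toss each remaining coin $s_i$ times. Discard it if the sum has absolute value below $s_iv/2$.
> 4. Raise an alarm if at least $qk/4$ coins remain.

### B. *Analysis of* DLC-TT

**Theorem 1.** *For every width $w\le N$, DLC-TT is $(\epsilon,\delta)$-correct. On a clustered instance, with probability at least $1-\delta$,*

$$\tau=O\left(\Psi_w\ln\frac{K\ln(1/\epsilon)}\delta+\Phi_w(n,m)+R\right).$$

*On a flat instance, the first term can be omitted.*

We use four lemmas, which are proved in the appendix. Define the *cost* of a stage that makes $s_a$ requests to each arm or coin $a$ as $\sum_as_a/w+\max_as_a$.

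**Lemma 1.** *After a successful Initialization, the stages of any thread can be carried out in a number of rounds that is at most a constant times the total cost of their sample requests, plus $O(R)$.*

**Lemma 2.** *With probability at least $1-\delta'$, Elimination accepts only arms in $[N]$, rejects only arms outside $[N]$, and returns an $\epsilon$-optimal set. On this event, its stages up to $r_\epsilon$ cost $O(\Psi_w\ln(K\ln(1/\epsilon)/\delta))$. If the instance is also clustered, then after stage $r_\epsilon$ it has either returned or has $V=U$.*

**Lemma 3.** *There is an absolute constant $\kappa_1>0$ such that the following hold for all integers $1\le k\le n$, all $v\in(0,1]$ and all $\ell\ge1$.*

*(a) If at least $k$ coins have $|\nu_a|\ge v$, then Detect raises an alarm with probability at least $1-e^{-\ell}$.*

*(b) If $\sum_a\nu_a^2\le\kappa_1kv^2$, then with probability at least $1-e^{-\ell}$ it raises no alarm and its tosses cost*

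$$O\left(1+\frac1{v^2}\left(\frac\ell{\rho w}+\ln(1+x)\right)\right).$$

*For $w=1$, the conclusion of (b) holds whenever at most $k/64$ coins have $|\nu_a|>v/4$.*

**Lemma 4.** *Let $\kappa=\min\{\kappa_1/256,1/400\}$.*

*(a) If the total means of some two $N'$-subsets of $V$ differ by more than $\epsilon$, then TieTest passes with probability at most $\delta'$.*

*(b) If $\sum_{a\in V}\nu_a^2\le\kappa\epsilon^2/m$, then with probability at least $1-2\delta'$ it passes within $O(\Phi_w(n,m)+R)$ rounds.*

*For $w=1$, the conclusion of (b) holds whenever, for every $j$, at most $k_j/64$ coins have $|\nu_a|>v_j/4$.*

*Proof of Theorem 1.* Suppose that Initialization succeeds and the event of Lemma 2 holds. Then Thread 1 eventually returns an $\epsilon$-optimal set. At every stage, the accepted arms and the best $N'$ arms of $V$ form an optimal set. By Lemma 4(a), each of the other two threads therefore returns a wrong set with probability at most $\delta'$. The total error probability is at most $4\delta'$.

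Initialization takes $O(R)$ rounds. On a flat instance, apply Lemma 4(b) to Thread 2. On a clustered instance, Lemmas 1 and 2 bound the time until Thread 1 returns or Thread 3 starts with $V=U$, and Lemma 4(b) then applies. Each time bound fails with probability at most $4\delta'$. □

## IV. A Matching Lower Bound

We now show that $\Phi_w$ cannot be reduced. The bound holds on each individual instance, even for a policy that was designed with that instance in mind.

### A. *Analysis of an Arbitrary Policy*

**Theorem 2.** *Let $\mu$ be a clustered Bernoulli instance with means in $[1/4,3/4]$. Consider any $(\epsilon,\delta)$-correct policy of width $w$, possibly run by a central controller that knows $N$. If it terminates on $\mu$ within $T$ rounds with probability at least $1/2$, then*

$$T\ge c\left(\Psi_wL+\Phi_w(n,m)\right).$$

When $U$ is nonempty, we compare $\mu$ with a random perturbation. In this section, set

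$$\rho=\frac m{64n},\qquad v=\frac{2^{13}\epsilon}m\le\frac18.$$

For $\xi\in\{-1,0,1\}^U$, let $\mu^\xi$ have means $\mu_a+v\xi_a$ on $U$ and agree with $\mu$ elsewhere. Under the *prior*, the $\xi_a$ are independent and take each of the values $\pm1$ with probability $\rho/2$. The first lemma says when a perturbation spoils an allocation.

**Lemma 5.** *Let $S$ be a set of $N$ arms such that $B=S\cap U$ has $m$ elements. Let the $\xi_a$ be independent, with $p_a=\Pr\{\xi_a=1\}$ satisfying*

$$\sum_{a\in U\setminus B}p_a\ge\frac m{1024},\qquad\sum_{a\in B}p_a\le\frac m4. \tag{3}$$

*Then with probability at least $10^{-4}$, $S$ is not $\epsilon$-optimal for $\mu^\xi$.*

The second lemma is where collisions enter. It bounds the evidence about one arm in terms of both its expected number of samples and the hard cap of $T$ samples.

**Lemma 6.** *Let $z_1,z_2,\dots$ be i.i.d. with mean zero and $|z_i|\le u\le1$. Put*

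$$\Lambda_i^\pm=\prod_{j\le i}(1\pm z_j),\qquad M_i=\frac{\Lambda_i^++\Lambda_i^-}2,\qquad D_i=\frac{\Lambda_i^+-\Lambda_i^-}2.$$

*Let $s\le T$ be a stopping time, which may also depend on independent randomness, and let $y=u^2T$. Then*

$$\mathbb E(M_s-1)^2\le40\min\{1,y\}\,e^yu^2\,\mathbb Es,\qquad\mathbb ED_s^2\le40\,e^yu^2\,\mathbb Es.$$

We also use two standard facts (see [20]). First, the KL divergence between the histories under two instances is the sum over arms of the expected number of samples times the divergence per sample. Second, data processing gives, for each fixed $p\in(0,1)$,

$$P(A)\ge p,\quad Q(A)\le q\le p/2\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)\ge c_p\ln(1/q). \tag{4}$$

*Proof of Theorem 2.* Stop the policy after round $T$. Let $P_0$ be the law under $\mu$ of the history, including the policy's randomness. Let $s_a$ be the number of samples used from arm $a$. Then $s_a\le T$ and $\sum_as_a\le wT$.

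Let $E$ be the event that the policy has terminated with a set $S$ that is $\epsilon$-optimal for $\mu$. We have $P_0(E)\ge0.4$. On $E$, the set $S$ agrees with $[N]$ outside $U$, since misplacing arm $a$ loses at least $\Delta_a$.

*Step 1: Arms outside the cluster.* Take $a\notin U$. Move its mean to $\mu_{N+1}-2\epsilon$ if $a\le N$, and to $\mu_N+2\epsilon$ otherwise. The mean moves by at most $3\Delta_a$, and $E$ becomes an error event. By (4), $\mathbb E_0s_a\ge cL/\Delta_a^2$. Hence

$$T\ge\frac{cL}w\sum_{a\notin U}\Delta_a^{-2}.$$

If $U$ is empty, we also have $T\ge\mathbb E_0s_N\ge cL/\Delta^2$, and the theorem follows. Otherwise the remaining part of $\Psi_wL$ is $(n/w+1)L/\epsilon^2\le2\Phi_w$, so it suffices to prove $T\ge c\Phi_w$.

Only samples from $U$ matter from now on, so we may assume $w\le n$. We may also assume $m=|U\cap[N]|$, so that $B=S\cap U$ has $m$ elements on $E$. In the other case, take $B=U\setminus S$ and exchange the two signs throughout.

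*Step 2: The first term of (2).* Let $Q$ be the joint law of $\xi$, drawn from the prior, and the history under $\mu^\xi$. Let $P$ be the product of the prior and $P_0$. Let $G$ be the event that $E$ occurs and $S$ is not $\epsilon$-optimal for $\mu^\xi$.

Correctness gives $Q(G)\le\delta$. The prior satisfies (3) for every $B$, so $P(G)\ge4\cdot10^{-5}$ by Lemma 5. Also $\mathrm{KL}(P\|Q)\le C\rho v^2wT$. Thus (4) gives $T\ge c\,nmL/(w\epsilon^2)$.

*Step 3: The second term of (2).* Let $x=(n/m)\sqrt{L/w}$. If $L>w$, then $m^2\ln(1+x)\le m^2x\le nmL/w$, and Step 2 suffices. So assume $L\le w$, which gives $x\le n/m$.

Put $u=4v$ and $y=u^2T$. Suppose, for a contradiction, that $y\le\eta\ln(1+x)$ for a small absolute constant $\eta$. Then $e^y-1\le\eta x$ and $e^{2y}-1\le2\eta x$.

For a sample $X$ of arm $a\in U$, the likelihood ratio of the mean $\mu_a\pm v$ against $\mu_a$ is $1\pm z$, where

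$$z=\frac{v(X-\mu_a)}{\mu_a(1-\mu_a)},\qquad|z|\le u.$$

Draw all reward sequences in advance. Given the policy's randomness and the sequences of the other arms, $s_a$ is a stopping time for the sequence of arm $a$. Write $\Lambda_a^\pm,M_a,D_a$ for the quantities of Lemma 6 at time $s_a$, and let

$$W=\sum_{a\in U}\left[(\Lambda_a^+-1)^2+(\Lambda_a^--1)^2\right]=2\sum_{a\in U}\left[(M_a-1)^2+D_a^2\right].$$

We sum Lemma 6 over $U$, using $y^2e^y\le(e^y-1)^2$ and $ye^y\le e^{2y}-1$. This gives

$$\sum_{a\in U}\mathbb E_0(M_a-1)^2\le40w\eta^2x^2,\qquad\mathbb E_0W\le320\eta wx\le\frac{320\eta n^2}m. \tag{5}$$

Let $\bar Q$ be the law of the history under $Q$. Its density with respect to $P_0$ is $\prod_{a\in U}(1+\rho(M_a-1))$. We have $\mathbb E_0M_a=1$, and $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$. So (5) gives

$$\mathrm{KL}(P_0\|\bar Q)\le40\rho^2w\eta^2x^2\le\eta^2L. \tag{6}$$

We next show that the posterior of $\xi$ often satisfies (3). Under $P_0$, each $\Lambda_a^+$ has mean one. So does $\Lambda_a^+\Lambda_{a'}^+$ for $a\ne a'$, since it is also a likelihood ratio. Hence $\sum_a\Lambda_a^+$ has mean $n$ and variance at most $\mathbb E_0W$. For small $\eta$, the inequalities of Chebyshev and Markov and (5) show that the event

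$$E'=E\cap\Big\{\sum_{a\in U}\Lambda_a^+\ge\frac{7n}8\Big\}\cap\Big\{W\le\frac{n^2}{64m}\Big\}$$

has $P_0(E')\ge0.2$. On $E'$,

$$\sum_{a\in B}\Lambda_a^+\le m+\sqrt{mW}\le\frac{5n}8,\qquad\rho\sum_{a\in U}\Lambda_a^+M_a\le\rho(4n+2W)\le\frac n8.$$

Under $Q$, given the history, the $\xi_a$ are independent with

$$p_a=\frac{(\rho/2)\Lambda_a^+}{1-\rho+\rho M_a},\qquad\text{so that}\qquad\frac\rho2\Lambda_a^+(1-\rho M_a)\le p_a\le\rho\Lambda_a^+.$$

On $E'$ we therefore have

$$\sum_{a\in U\setminus B}p_a\ge\frac\rho2\left(\frac{7n}8-\frac{5n}8-\frac n8\right)=\frac m{1024},\qquad\sum_{a\in B}p_a\le\frac{5\rho n}8\le\frac m4.$$

Lemma 5, applied to the posterior, gives $\delta\ge Q(G)\ge10^{-4}\bar Q(E')$. Since $10^4\delta\le0.1$, (4) yields $\mathrm{KL}(P_0\|\bar Q)\ge cL$. This contradicts (6) when $\eta$ is small. Hence $T>\eta\ln(1+x)/(16v^2)$, which is the second term of (2) up to a constant. □

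The proof uses correctness only to bound the probability of terminating by round $T$ with a set that is not $\epsilon$-optimal. By continuity in the means, it is enough for the policy to be correct on instances with distinct means, as assumed in [1].

### B. *Termination Time of* DLC-TT *vs* DLC

**Corollary 1.** *Let $N\le K/2$ and $\epsilon\le(\ln K)^{-3/2}$, and let $\mu$ be a flat Bernoulli instance with means in $[1/4,3/4]$. The least $T$ such that some $(\epsilon,\delta)$-correct policy of width $w\le N$ terminates on $\mu$ by round $T$ with probability at least $1-\delta$ is $\Theta(\Phi_w(K,N))$. This holds for both distributed and centralized policies. Without a restriction on the width, it equals*

$$\Theta\left(\frac{KL}{\epsilon^2}+\frac{N^2}{\epsilon^2}\ln\left(1+\frac{K\sqrt L}{N^{3/2}}\right)\right).$$

*Proof.* Here $n=K$ and $m=N$. The condition on $\epsilon$ gives $R=O(KL/\epsilon^2)=O(\Phi_w)$. Apply Theorems 1 and 2. □

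In this setting a single explorer needs $\Theta(KNL/\epsilon^2)$ rounds. For fixed $\delta$, the corollary gives the following orders.

| Number of players | Optimal time $\times\,\epsilon^2$ | Gain over the best single explorer |
|---|---|---|
| $N\le\sqrt{K/\ln K}$ | $K$ | $N$ |
| $\sqrt{K/\ln K}\le N\le K^{2/3}$ | $N^2\ln(1+K/N^{3/2})$ | $K/\big(N\ln(1+K/N^{3/2})\big)$ |
| $K^{2/3}\le N\le K/2$ | $K\sqrt N$ | $\sqrt N$ |

The gain is not monotone in $N$. It falls from about $K^{1/2}$ to $K^{1/3}$ across the middle range.

The bound stated in [1, Theorem 1] is $O(K\epsilon^{-2}\ln(K/(\epsilon\delta)))$ on every instance. Its gaps are truncated at $\epsilon$, whereas the stopping rule of DLC uses $\epsilon/N$, and the bound should use $\epsilon/N$ as well. The worst-case lower bound of [5] already shows that some correction is needed.

Theorem 2 shows that the stated bound fails even on flat instances. Fix $\epsilon$, $\delta$ and $\zeta>0$. For large $K$ and $K^{1/2+\zeta}\le N\le K/2$, no correct policy attains it on a flat Bernoulli instance with means in $[1/4,3/4]$. For $N\le\sqrt K$, under the conditions of Corollary 1, DLC-TT does attain it.

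## V. An Example Beyond Clustered Instances

Condition (1) implies that every choice within the cluster is $\epsilon$-optimal. One might hope that this weaker property suffices for Theorem 1. For $N=K/2$ and fixed $\delta$, that would give order $K^{3/2}/\epsilon^2$ rounds. The following example needs nearly $K^2/\epsilon^2$.

**Theorem 3.** *Let $K=2N$ be sufficiently large. There is a family $\mathcal F$ of Bernoulli instances with means in $[1/4,3/4]$ such that:*

*(a) On each member, every set of $N$ arms is $\epsilon$-optimal, and DLC-TT with $w=1$ terminates within $O(K^2L/\epsilon^2)$ rounds with probability at least $1-\delta$.*

*(b) For every $(\epsilon,\delta)$-correct policy, even a centralized one of width $N$, some member has $\tau>cK^2/(\epsilon^2\ln^6K)$ with probability at least $1/2$.*

*Proof.* Let $d=\lceil\ln K\rceil$ and $A=Cd^4$ with $C$ large. Lagrange interpolation gives $p(1)=\sum_{i=0}^d\lambda_ip(Ai^2)$ for all polynomials $p$ of degree at most $d$. Here $\lambda_0>0$, and for $i\ge1$,

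$$|\lambda_i|\le\frac1{Ai^2}\prod_{1\le j\le d,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{Ai^2}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{Ai^2}.$$

Let $G_0$ put mass $\lambda_i$ on $Ai^2$ whenever $\lambda_i>0$. Let $G_1$ put mass $1$ on the point $1$, and mass $|\lambda_i|$ on $Ai^2$ whenever $\lambda_i<0$. The two measures have the same total mass, which lies in $[1,1+4/A]$, and we normalize them. Their first $d$ moments then agree. Moreover, $G_0$ has mass at most $4/A$ away from $0$, and $G_1$ has mass at least $1/2$ at $1$.

Under prior $i\in\{0,1\}$, the means are independently $(1+\theta_a)/2$. Here $\theta_a=\pm(40\epsilon/K)\sqrt{x_a}$, with a fair sign and $x_a\sim G_i$. Thus

$$|\theta_a|\le b:=40\epsilon d\sqrt A/K=O(\epsilon\ln^3K/K).$$

Let $\mathcal F$ consist of the outcomes of prior $0$ that have at most $8K/A$ nonzero $\theta_a$ and satisfy $|\sum_a\theta_a|/K\le\epsilon/(64N)$. By Chebyshev's inequality, $\mathcal F$ has probability $1-o(1)$ as $K\to\infty$.

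(a) On $\mathcal F$, all coins of Thread 2 have $|\nu_a|\le b$. Those with $\theta_a=0$ have $|\nu_a|\le v_j/4$ for every $j$. If $v_j/4\ge b$, no coin exceeds $v_j/4$. Otherwise $k_j\ge N(1280d\sqrt A)^{-4/3}$, and the choice of $A$ gives $8K/A\le k_j/64$. So the last clause of Lemma 4 applies and gives the time bound. The same counts satisfy the hypothesis of (8) in the appendix, so every allocation is $\epsilon$-optimal.

(b) Let $T=\lfloor10^{-4}/b^2\rfloor$, and give the policy $T$ samples of every arm, written as signs. For one arm, their density with respect to fair signs is $\sum_{I\subseteq[T]}\mathbb E[\theta_a^{|I|}]\prod_{t\in I}y_t$. The moments of $\theta_a$ agree up to order $2d$ under the two priors. By Parseval's identity, the total variation distance between the two laws of all the data is at most

$$K\Big(\sum_{j>2d}\tbinom Tjb^{2j}\Big)^{1/2}\le K\cdot10^{-4d}=o(1).$$

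Now work under prior $1$, and let $g=\mathbb E|\theta_a|\ge20\epsilon/K$. Note that $b\sqrt K=o(Kg)$. With probability $1-o(1)$, the best $N$ arms have $\theta$-sum at least $Kg/2-o(Kg)$. This holds because the positive $\theta_a$ have expected sum $Kg/2$, and their number has mean $N$ and variance $K/4$.

For any function $\psi$ of the samples of arm $a$ with $|\psi|\le1$, the Cauchy–Schwarz inequality shows that $\mathbb E[\psi\mid\theta_a]$ is within $\sqrt{(1+b^2)^T-1}\le0.011$ of its value under fair signs. Since $\mathbb E\theta_a=0$, taking $\psi$ to be the sign of the posterior mean gives

$$\mathbb E\big|\mathbb E[\theta_a\mid\text{data}]\big|\le0.011g.$$

Given the data, the $\theta_a$ are independent with variance at most $b^2$. By the inequalities of Markov and Chebyshev, any set chosen from the data has $\theta$-sum at most $0.1Kg+o(Kg)$ with probability at least $0.89-o(1)$. Such a set loses at least $0.15Kg>\epsilon$ in total mean reward.

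Correctness now gives $\Pr\{\tau\le T\}\le\delta+0.11+o(1)$ under prior $1$, and hence also under prior $0$. So some member of $\mathcal F$ has $\Pr\{\tau\le T\}<1/2$. □

## VI. Conclusion

We determined, up to constants and an additive coordination cost, the time needed to certify an allocation within a tight cluster of Bernoulli channels with means in $[1/4,3/4]$. One term of this time is divided among the explorers. The other is caused by the limit of one sample per channel per round, and a central controller cannot avoid it. Theorem 3 shows that outside the clustered class the time depends on more than the number of nearly tied channels. A characterization for all instances remains open, as does the case where channel quality differs across players.

## VII. Appendix

**Proof of Lemma 1:** We use McNaughton's wrap-around rule [21]. Write the requests, arm after arm, into $w$ rows of length $\max\{\lceil\sum_as_a/w\rceil,\max_as_a\}$. Each row is a player and each column is a round. No arm occurs twice in a column, so sampling causes no collisions. The rows contain at most $K+w$ runs of a single arm.

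The players report the number of ones in each run. The Leader arranges these ones uniformly at random within the run, which reproduces the law of the i.i.d. samples.

To pass one bit, the receiver plays arm $1$, the sender plays it if and only if the bit is one, and the others stay idle. A stage begins with a fixed-length header from the Leader to each player in order of rank. The header gives the times of her instructions, of the sampling, of her report and of the end of the stage. It can instead announce termination, with her arm and the round in which to commit.

All integers involved are at most $(KL/\epsilon)^C$, so the messages of a stage take $O(K\ln(KL/\epsilon))$ rounds. Each thread has $O(\ln^2(K/\epsilon))$ stages. Since $\ln^3L=O(L)$, the messages take $O(R)$ rounds in total. ■

**Proof of Lemma 2:** By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ every estimate in every stage is within $\gamma$ of its mean. The same then holds for the order statistics within $V$.

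An accepted arm thus exceeds the $(N'+1)$-th best arm of $V$ by more than $\gamma$, and a symmetric statement holds for rejected arms. By induction, all decisions are correct. Every arm with $\Delta_a>5\gamma$ is decided, so the remaining means lie in an interval of length $10\gamma$. The stopping rule therefore returns an $\epsilon$-optimal set, and it applies at the latest when $10\gamma N\le\epsilon$.

An arm sampled in stage $r\le r_\epsilon$ satisfies $\max\{\Delta_a,\epsilon\}\le10\cdot2^{-r}$. Summing the geometric series over $r$ gives the cost bound.

Finally, (1) gives $\Delta_a\le2\sqrt\kappa\,\epsilon\le\epsilon/10<2^{-r_\epsilon}$ for $a\in U$. While $U\subseteq V$, arms $N$ and $N+1$ are the $N'$-th and $(N'+1)$-th best of $V$. So no arm of $U$ is decided up to stage $r_\epsilon$, whereas every other arm is. ■

**Proof of Lemma 3:** *Wide case.* The function $\phi$ is odd and nondecreasing. Let $\alpha=\phi(v)^2$ and $F_a=f(Y_a)f(Y_a')$, so that $\mathbb EF_a=\phi(\nu_a)^2$. We claim that, for a suitable $\beta>0$,

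$$\phi(\nu)^2\le\frac{C\alpha\nu^2}{v^2},\qquad\mathbb EF_a^2\le2\phi(\nu_a)^2+\beta,\qquad\min\left\{\frac{\alpha\rho w}\ell,\ \frac{\alpha^2}{\beta x^2}\right\}\ge C_5. \tag{7}$$

Here $C$ does not depend on $C_1,C_2$, and $C_5$ can be made arbitrarily large by increasing them.

First let $x\le1/C_2$. Then $sv^2\le3$ and

$$\phi'(\nu)=s\binom{s-1}{(s-1)/2}2^{-(s-1)}(1-\nu^2)^{(s-1)/2}.$$

This is at most $C\sqrt s$ everywhere and at least $c\sqrt s$ for $|\nu|\le v/2$. So $\alpha\ge csv^2\ge cC_2x$ and $\phi(\nu)^2\le Cs\nu^2$. Since $x\rho w=\sqrt{\ell w}\ge\ell$, (7) holds with $\beta=1$.

Now let $x>1/C_2$. Hoeffding's inequality gives $\alpha\ge1/2$. For $|\nu|\le v/4$, it gives $\Pr\{f(Y)\ne0\}\le2e^{-sv^2/32}$. By Cauchy–Schwarz, for such $\nu$,

$$\phi'(\nu)=\frac{\mathbb E[f(Y)(Y-s\nu)]}{1-\nu^2}\le\sqrt{4se^{-sv^2/32}}\le\frac Cv.$$

This proves the first part of (7) for $|\nu|\le v/4$, and $|\phi|\le1$ proves it for the other $\nu$. The probability that $f(Y)$ has the sign opposite to $\nu$ is at most $e^{-sv^2/8}$, as is the probability of each sign when $\nu=0$. Hence $\mathbb EF_a^2\le(|\phi(\nu_a)|+2e^{-sv^2/8})^2$. So (7) holds with $\beta=8e^{-sv^2/4}\le8e^{-C_2/4}(1+x)^{-2}$.

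Put $z=\alpha\rho w=\alpha qk$. The statistic $Z$ is a sum of independent terms in $[-1,1]$, with $\mathbb EZ=q\sum_a\phi(\nu_a)^2$ and $\mathrm{Var}\,Z\le2\mathbb EZ+\beta w$. In (a), $\mathbb EZ\ge z$. In (b), $\mathbb EZ\le C\kappa_1z\le z/4$ for small $\kappa_1$.

In both cases, Bernstein's inequality bounds the probability of a wrong answer by $\exp(-cz^2/(z+\beta w))$. Since $z^2/(\beta w)=\alpha^2\ell/(\beta x^2)$, (7) makes this at most $e^{-2\ell}$. At most $2w$ coins are selected, except with probability $e^{-w/3}\le e^{-2\ell}$. The cost is then $O(s)=O(1+v^{-2}\ln(1+x))$.

*Narrow case.* This case always applies when $w=1$. Let $h=qk\ge1$, so that $\ell\le hb\le C_3\ell$. If $q<1$, then $h=C_3\ell$ and $b=1$.

For (a), at least $\lceil h/2\rceil$ coins with $|\nu_a|\ge v$ are selected. This is certain if $q=1$, and otherwise fails with probability at most $e^{-h/8}\le e^{-3\ell}$. Fix $\lceil h/2\rceil$ of them. Each is discarded independently with probability at most $\sum_ie^{-s_iv^2/8}\le2e^{-C_4b/8}$. If there is no alarm, more than $h/4$ of them were discarded. This has probability at most $2^h(2e^{-C_4b/8})^{h/4}\le e^{-3\ell}$.

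For (b), call a coin *loud* if $|\nu_a|>v/4$, and *quiet* otherwise. Taking $\kappa_1\le2^{-10}$, there are at most $k/64$ loud coins, and we use no other consequence of the hypothesis. Recall that a sum $X$ of independent indicators satisfies $\Pr\{X\ge t\}\le(e\,\mathbb EX/t)^t$.

Fewer than $h/8$ loud coins are selected. This is certain if $q=1$, and otherwise fails with probability at most $(e/8)^{h/8}\le e^{-3\ell}$. A quiet coin survives stage $i$ with probability at most $2e^{-s_iv^2/32}$. By the choice of $J$, the expected number of quiet survivors is at most $2qn\rho\,e^{-C_4b/64}=2he^{-C_4b/64}$. So at least $h/8$ of them survive with probability at most $(16e\cdot e^{-C_4b/64})^{h/8}\le e^{-3\ell}$. Outside these two failure events there is no alarm.

It remains to bound the cost. We have $\sum_is_i=O(v^{-2}(b+\ln(1/\rho)))$. In the narrow case, $b=O(\ell/(\rho w))$ and $1/\rho\le C_1x^2$, so this sum has the required order. The selected loud coins use at most $h\sum_is_i=O(\ell/(\rho v^2))$ tosses.

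Let $t_a$ be the number of tosses of a quiet coin $a$. If its last stage is $i$, then $t_a<2s_i$. Once selected, it reaches stage $i\ge1$ with probability at most $2e^{-s_iv^2/64}$. Therefore

$$\mathbb E\left[e^{v^2t_a/256}\mid a\text{ selected}\right]\le e^{s_0v^2/128}+\sum_{i\ge1}2e^{-s_iv^2/128}\le e^{Cb}.$$

Since $q=1$ or $b=1$, the unconditional expectation is at most $e^{C'qb}$. By independence and Markov's inequality, the quiet coins use $O((qbn+\ell)/v^2)=O(\ell/(\rho v^2))$ tosses, except with probability $e^{-3\ell}$. Dividing the number of tosses by $w$ gives the cost bound. The three failure probabilities sum to at most $e^{-\ell}$. ■

**Proof of Lemma 4:** (a) Suppose that for every $j$, fewer than $k_j$ coins have $|\nu_a|\ge v_j$. Grouping the coins dyadically by rank, the sum of the $m$ largest $|\nu_a|$ is at most

$$\sum_jk_jv_j=\frac\epsilon{16}\sum_jr_j^{1/4}\le\frac\epsilon{16(1-2^{-1/4})}<\frac\epsilon2. \tag{8}$$

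Two $N'$-subsets of $V$ differ by at most $m$ exchanges, so their total means then differ by less than $\epsilon$. Under the hypothesis of (a), some $j$ must therefore satisfy the hypothesis of Lemma 3(a). The test passes with probability at most $e^{-\ell_j}\le\delta'$.

(b) Since $k_jv_j^2\ge\epsilon^2/(256m)$, Lemma 3(b) applies to every call. It also applies under the alternative hypothesis for $w=1$. The failure probabilities sum to at most $\delta'$.

We have $v_j^{-2}=256m^2r_j^{3/2}/\epsilon^2$ and $\ell_j\le CL(1+\ln(1/r_j))$, and call $j$ has $\rho=r_jm/n$. Using $\ln(1+\lambda t)\le\lambda\ln(1+t)$ for $\lambda\ge1$, the tosses of call $j$ cost

$$O\left(1+r_j^{1/2}\,(1+\ln(1/r_j))\,\Phi_w(n,m)\right).$$

These costs sum to $O(\Phi_w(n,m)+\ln K)$.

A stage with $\Sigma$ tosses requests $2\Sigma$ samples. Each arm supplies a Binomial$(\Sigma,1/n)$ number of the samples $X'$. By a Chernoff bound and a union bound over arms and stages, with probability at least $1-\delta'$ these numbers are all at most $6\Sigma/n+O(\ln(K/\delta))$. Since $w\le n$ and there are $O(\ln^2K)$ stages, the sample requests cost $O(\Phi_w(n,m)+R)$. Lemma 1 completes the proof. ■

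**Proof of Lemma 5:** Let $X$ count the arms of $U\setminus B$ with $\xi_a=1$, and let $j=\lceil m/2048\rceil$. The Paley–Zygmund inequality gives

$$\Pr\{X\ge j\}\ge\frac{\mathbb EX}{4(1+\mathbb EX)}\ge\frac1{4100}.$$

Independently, by Markov's inequality, with probability at least $1/2$ there are at least $\lceil m/2\rceil\ge j$ arms of $B$ with $\xi_a\le0$. When both events occur, exchange $j$ arms of the second kind for $j$ of the first. By (1) and Cauchy–Schwarz, the total mean increases by at least $jv-\epsilon\sqrt{2j/m}\ge4\epsilon-\sqrt2\,\epsilon>\epsilon$. ■

**Proof of Lemma 6:** We have

$$M_{i+1}-M_i=z_{i+1}D_i,\qquad D_{i+1}-D_i=z_{i+1}M_i,\qquad M_i^2-D_i^2=\Lambda_i^+\Lambda_i^-\le1.$$

Let $a=\min\{1,\sqrt y\}\ge u$, and let $\sigma$ be the first time that $|D_i|\ge a$. Before $\sigma$, we have $|D_i|<a$ and $M_i^2\le2$. Orthogonality of martingale increments gives

$$\mathbb E(M_{s\wedge\sigma}-1)^2\le a^2u^2\,\mathbb Es,\qquad\mathbb ED_{s\wedge\sigma}^2\le2u^2\,\mathbb Es,\qquad\Pr\{\sigma<s\}\le\frac{2u^2\,\mathbb Es}{a^2}, \tag{9}$$

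where the third bound follows from the second. On $\{\sigma<s\}$, we have $|D_\sigma|\le a+\sqrt2u\le3a$ and $M_\sigma^2\le10$.

On this event, continue the sequences to time $T$. Then $M_T=M_\sigma M'+D_\sigma D'$ and $D_T=D_\sigma M'+M_\sigma D'$, where $M',D'$ are formed from the $h=T-\sigma$ later variables. Let $g=\mathbb Ez_1^2$. Both later products have second moment $(1+g)^h$, and their product has mean $(1-g)^h$. So $M'$ and $D'$ are uncorrelated, and

$$\mathrm{Var}\,M'=\frac{(1+g)^h+(1-g)^h}2-1\le\cosh y-1\le a^4e^y,$$

$$\mathrm{Var}\,D'=\frac{(1+g)^h-(1-g)^h}2\le\sinh y\le a^2e^y.$$

Given the past at time $\sigma$, the variances of $M_T$ and $D_T$ are thus at most $19a^4e^y$ and $19a^2e^y$. By optional stopping, these also bound the conditional second moments of $M_s-M_\sigma$ and $D_s-D_\sigma$. Multiplying them by $\Pr\{\sigma<s\}$ and adding the first two bounds in (9) proves the lemma. ■
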